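# Failure and Return of Wilks' Phenomenon for Empirical Likelihood in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical likelihood regions are expected to lose coverage as the dimension grows. Guo, Zou and Wang (2013) justified a normal calibration for the fixed-design linear model with $p=o(n^{1/3})$ regressors. We ask how far this can be extended, and find that the answer is not monotone in $p$. First, we prove a lower bound. If the errors are i.i.d. with eight moments, the leverages are at most $Kp/n$, and $p\le c_0n$, then on every design the calibration is valid if and only if $p=o(n^{2/3})$. Here $c_0>0$ depends on $K$ and the error law. Second, we show that this barrier can disappear in larger dimensions. For Gaussian regressors centered at their sample mean, with no intercept and $p/n\to c$, a variational criterion decides, apart from boundary cases, whether the coverage tends to zero or to one. With centered Bernoulli(0.05) errors it tends to one for $0.3\le c\le0.6$, although it tends to zero if the regressors are left uncentered. For every $c\in(0,1)$ and every law in an explicit class of strongly skewed errors depending on $c$, we also construct fixed designs, tuned to that law, on which the uncorrected normal limit holds with $p/n\to c$.

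**Key words and phrases:** Empirical likelihood; Fixed design; High-dimensional data; Skewed errors; Wilks' phenomenon.

## 1 Introduction

Empirical likelihood (EL) was introduced by Owen (1988) and extended to linear models by Owen (1991). For a fixed number $p$ of coefficients, the log EL ratio (ELR) has a $\chi^2_p$ limit and admits a Bartlett correction (Chen, 1993). When $p$ diverges, the corresponding statement is that the ELR is asymptotically normal about $p$.

For i.i.d. data this has been proved under successively weaker growth conditions. Hjort et al. (2009) reached $p=o(n^{1/3})$, and Chen et al. (2009) and Liu et al. (2013) approached $n^{1/2}$. Shen and Xu (2026) obtained $p=o\{(n/\log n)^{2/3}\}$ for sub-Gaussian estimating functions. The exponent $2/3$ is familiar from parametric likelihood (Portnoy, 1988; He et al., 2021; Chardon et al., 2026).

The evidence in larger dimensions points to undercoverage. The logistic likelihood ratio is inflated when $p$ is proportional to $n$ (Sur et al., 2019). For i.i.d. estimating functions with a density, the ELR is infinite with probability tending to one if $p/n\to c>1/2$ (Wagner and Welzl, 2001; see also Tsao, 2004).

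Guo, Zou and Wang (2013), hereafter GZW, studied random and fixed regression designs. Their fixed-design theorem requires $p=o(n^{1/3})$. Their simulations show serious undercoverage, which they reduce by using the moments of Hotelling's statistic. One might therefore conjecture that, beyond some rate, the uncorrected calibration fails on every design.

In this paper we prove this conjecture from the order $n^{2/3}$ up to $c_0n$, for errors with eight moments and leverages of order at most $p/n$. We then disprove it at larger ratios $p/n$ for strongly skewed errors. Two different things can happen there. Centering Gaussian regressors can move the limiting coverage from zero to one, and on specially constructed designs the conclusion of GZW holds exactly, even when $p/n$ is close to one. We know of no earlier example of either effect.

Several of our tools come from elsewhere. Conic geometry is used as in Candès and Sur (2020), who determined when the logistic estimate exists; here it determines the size of the statistic. The lower bound must handle leverages that are small but need not vanish, so that the usual Taylor expansion fails at some observations. We repair it with the rounding argument of Spencer (1985), combined with projection and concentration in the spirit of Rothvoss (2017).

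Section 2 treats random designs and Section 3 fixed designs. Section 4 works out a numerical example, and Section 5 lists what remains open. Proofs are in the Appendix.

## 2 EL under a random design

Let $Y_i=x_i^t\beta+\epsilon_i$, $1\le i\le n$, with $\beta\in R^p$. Throughout, the errors are i.i.d. from a law $F$ that does not depend on $n$ and has mean zero and variance $\sigma^2\in(0,\infty)$. With $\phi(x)=x-1-\log x$, the ELR at the true coefficient is

$$l_n=2\inf\Big\{\sum_{i=1}^n\phi(\omega_i):\ \omega_i>0,\ \sum_{i=1}^n\omega_i\epsilon_ix_i=0\Big\},\tag{2.1}$$

where $\inf\emptyset=\infty$. Minimizing over a common factor of the weights gives $\sum\omega_i=n$, so (2.1) agrees with Owen's definition. It is unchanged if all errors are multiplied by a nonzero constant.

We use the following conditions in this section.

**Condition 1.** $X_1,\dots,X_n$ are i.i.d. $N(0,\Sigma_n)$ with $\Sigma_n$ nonsingular, and are independent of the errors.

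**Condition 2.** $p/n\to c\in(0,1)$.

We compare the *raw* design $x_i=X_i$ with the *centered* design $x_i=X_i-\bar X$.

Let $\epsilon\sim F$ and $G\sim N(0,1)$ be independent. For $L>0$, let $\mathcal W(L)$ consist of all positive random variables $W$, jointly distributed with $(\epsilon,G)$, such that $2\mathrm E\phi(W)\le L$ and $\mathrm E(W\epsilon)^2<\infty$. Define

$$\Psi_F(L)=\sup_{W\in\mathcal W(L)}\mathrm{corr}^2(W\epsilon,G).\tag{2.2}$$

**Theorem 1.** *Assume Conditions 1 and 2, and let $r_n/n\to L\in(0,\infty)$.*

*(i) For the raw design, $\mathrm P(l_n\le r_n)\to0$ if $c>1-e^{-L}$.*

*(ii) For the centered design, $\mathrm P(l_n\le r_n)\to1$ if $c<\Psi_F(L)$, and $\mathrm P(l_n\le r_n)\to0$ if $c>\Psi_F(L)$.*

To describe strong skewness, let $\mathcal F_\delta$ be the class of error laws of nonzero multiples of $\zeta-1$, where

$$\zeta\ge0,\qquad \mathrm E\zeta=1,\qquad \mathrm E\min(\zeta,1)\le\delta,\qquad \mathrm P(\zeta=1)=0.$$

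It contains the centered Bernoulli laws with small success probability, the centered gamma laws with small shape, and the centered lognormal laws with large log-variance.

**Proposition 1.** *For every $L>0$:*

*(i) $\Psi_F(L)\le1-e^{-L}$ if $F$ is symmetric;*

*(ii) $\Psi_F(L)\le1-\min\{\mathrm P(\epsilon>0),\mathrm P(\epsilon<0)\}$;*

*(iii) $\inf_{F\in\mathcal F_\delta}\Psi_F(L)\to1$ as $\delta\to0$.*

The chi-square and standard normal calibrations have $L=c$. Since $1-e^{-c}<c$, their coverage tends to zero on the raw design, and also on the centered design if $F$ is symmetric. But for any $c<1$, their coverage on the centered design tends to one when $F\in\mathcal F_\delta$ and $\delta$ is small enough.

The reason is that most strongly skewed errors lie near one nonzero value. Centered regressors are orthogonal to constants, so this common value contributes nothing to the estimating equations. The few large errors can be downweighted at a logarithmic cost.

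## 3 EL under a fixed design

Now let $X=(x_1,\dots,x_n)$ be nonrandom, of rank $p$. Let $V\subset R^n$ be its row space and $H=(h_{ij})$ the orthogonal projection onto $V$, with leverages $h_i=h_{ii}$. Put $\gamma=\mathrm E\epsilon^3/\sigma^3$, $\kappa=\mathrm E\epsilon^4/\sigma^4$ and

$$D_n=\sum_ih_i^2,\qquad S_n=\sum_{i,j}h_{ij}^3,\qquad B_n=\frac\kappa2D_n-\frac{\gamma^2}3S_n.$$

The quantity $B_n$ is the Bartlett term of Chen (1993). Since $|S_n|\le D_n$ and $\kappa\ge1+\gamma^2$,

$$B_n\ge D_n/2\ge p^2/(2n).\tag{3.1}$$

In this notation, the conclusion of Theorem 2 of GZW reads

$$\frac{l_n-p}{w_n/n}\xrightarrow{\mathcal L}N(0,1),\qquad w_n^2/n^2=2p+(\kappa-3)D_n.\tag{3.2}$$

**Condition 3.** $\mathrm E\epsilon^8<\infty$.

**Condition 4.** $\max_ih_i\le Kp/n$ for a constant $K$.

Condition 3 is the weakest case of Condition $2'$ of GZW. Condition 4 follows from their lower eigenvalue bound on $XX^t/n$ and their Condition $1'$, which bounds $\max_ip^{-1}\sum_j|x_{ij}|^q$.

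**Proposition 2.** *Suppose either that the errors are bounded or that Conditions 3 and 4 hold. Let $\eta>0$. There are $h_0>0$ and $C<\infty$, depending only on $F$, $\eta$ and, in the second case, $K$, such that every design with $\max_ih_i\le h_0$ satisfies*

$$l_n\ge p+B_n-\eta D_n+\Xi_n$$

*for a random variable $\Xi_n$ with $\mathrm E\Xi_n=0$ and $\mathrm E\Xi_n^2\le Cp$.*

**Proposition 3.** *Under Conditions 3 and 4, if $p\to\infty$ and $p=o(n^{2/3})$, then*

$$l_n=\sigma^{-2}\sum_{i,j}h_{ij}\epsilon_i\epsilon_j+o_p(\sqrt p).$$

Together these give the sharp rate.

**Theorem 2.** *Assume Conditions 3 and 4. There is $c_0=c_0(F,K)>0$ such that, for every sequence of designs with $p\to\infty$ and $p\le c_0n$, (3.2) holds if and only if $p=o(n^{2/3})$. If moreover $p/n^{2/3}\to\infty$, then $(l_n-p)/\sqrt p\to\infty$ in probability.*

The next result shows that $c_0$ cannot be chosen independently of $F$ and $K$, and that no ratio $p/n<1$ excludes (3.2).

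**Theorem 3.** *For each $c\in(0,1)$ there is $\delta>0$ with the following property. Let $F\in\mathcal F_\delta$ have a finite fourth moment, let $p/n\to c$, and fix $q\ge4$. Then there are designs with*

$$XX^t=nI_p,\qquad \max_ip^{-1}\sum_j|x_{ij}|^q=O(1),$$

*for which (3.2) holds. There are also such designs for which $(l_n-p)/\sqrt{2p}\xrightarrow{\mathcal L}N(0,1)$.*

**Remarks. (1)** The designs in Theorem 3 satisfy Condition 4, since $h_i\le1$. They are tuned to $F$, and use a few observations of high leverage to raise the location and scale of an otherwise small statistic. Their role is to rule out a general impossibility theorem. The overcoverage in Theorem 1 needs no tuning.

**(2)** When third moments vanish, the Hotelling-type mean $E_{2n}$ of GZW equals $p+(p^2+2p)/n$. Suppose that Conditions 3 and 4 hold, $p=o(n)$, $\gamma=0$ and $\kappa>2$, as for normal errors. Since $B_n\ge\kappa p^2/(2n)$, the proof of Theorem 2 shows that this centering, with any scale of order $\sqrt p$, also requires $p=o(n^{2/3})$.

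## 4 Numerical study

The required skewness is within a realistic range. Consider centered Bernoulli(0.05) errors, scaled to equal $-1$ with probability 0.95 and $19$ otherwise. In (2.2), take

$$W=e^{-aG-a^2/2}\ \text{ if }\epsilon=-1,\qquad W=(0.8/19)e^{aG-a^2/2}\ \text{ if }\epsilon=19.$$

Direct calculation gives $\Psi_F(L_a)\ge\psi_a$, where

$$L_a=a^2+0.1\,\phi(0.8/19),\qquad \psi_a=\frac{0.9801a^2}{0.982e^{a^2}-0.8281}.$$

Table 1 evaluates these formulas; no simulation is involved.

Table 1: $L_a$ rounded up and $\psi_a$ rounded down

| $a^2$ | 0.07 | 0.08 | 0.11 | 0.18 | 0.28 | 0.36 |
|---|---|---|---|---|---|---|
| $L_a$ | 0.291 | 0.301 | 0.331 | 0.401 | 0.501 | 0.581 |
| $\psi_a$ | 0.304 | 0.332 | 0.402 | 0.507 | 0.582 | 0.608 |

If $L_a\le c<\psi_a$, then $\Psi_F(c)>c$. These intervals cover $[0.3,0.6]$.

For the centered Gaussian design, $nh_i/(n-1)$ has the Beta$(p/2,(n-1-p)/2)$ law. Hence Condition 4 holds with $K=2$ with probability tending to one if $p/\log n\to\infty$. Theorems 1 and 2 and Proposition 1(ii) now give Table 2.

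Table 2: Limiting coverage of the chi-square region of level $1-\alpha$, for the centered Gaussian design and centered Bernoulli(0.05) errors

| Dimension | Limit |
|---|---|
| $\log n\ll p\ll n^{2/3}$ | $1-\alpha$ |
| $n^{2/3}\ll p\le c_0n$ | $0$ |
| $p/n\to c\in[0.3,0.6]$ | $1$ |
| $p/n\to c\in(0.95,1)$ | $0$ |

## 5 Discussion

Under Conditions 3 and 4, the fixed-design rate of GZW improves from $n^{1/3}$ to $n^{2/3}$, and no choice of design does better in the range $p\le c_0n$. At larger ratios, even the direction of the coverage error depends on the design and the error law. A calibration that only raises the critical value therefore cannot be correct in general.

The reversal in Theorem 1 concerns a model without an intercept equation. Adding that equation makes $V$ contain the raw regressors, so part (i) applies again. We do not know whether, for symmetric errors, Theorem 2 holds without the restriction $p\le c_0n$. The limit law on the centered Gaussian design when $\Psi_F(c)=c$ is also open.

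## Appendix: Proofs of the Propositions and Theorems

Products of vectors are taken coordinatewise, and $\|\cdot\|$ is the Euclidean or operator norm. The first lemma follows the martingale method of Capitaine et al. (1997).

**Lemma 1.** *Every $W\in\mathcal W(L)$ satisfies $(\mathrm EW\epsilon G)^2\le(1-e^{-L})\mathrm E(W\epsilon)^2$.*

**Proof.** We first show that every positive, square-integrable $W$ satisfies

$$(\mathrm EWG)^2\le\{1-e^{-2\mathrm E\phi(W)}\}\mathrm EW^2.\tag{A1}$$

By Jensen's inequality we may replace $W$ by $\mathrm E(W|G)$. By truncation we may assume it is bounded away from zero and infinity.

Write $G=\mathsf B_1$ for a Brownian motion $\mathsf B$, and let $M_t=\mathrm E(W|\mathsf B_s,s\le t)$, with $dM_t=A_t\,d\mathsf B_t$. Put $a=\mathrm EWG$. Since $\mathrm EW\mathsf B_t=at$, we have $\mathrm EA_t=a$ for almost every $t$. Hence $\mathrm EM_t^2\le\mathrm EW^2-(1-t)a^2$. By Itô's formula and the Cauchy–Schwarz inequality,

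$$2\mathrm E\phi(W)\ge2(\log\mathrm EW-\mathrm E\log W)=\int_0^1\mathrm E\frac{A_t^2}{M_t^2}\,dt\ge\int_0^1\frac{a^2\,dt}{\mathrm EM_t^2}\ge-\log\Big(1-\frac{a^2}{\mathrm EW^2}\Big).$$

This is (A1). Apply it conditionally on each nonzero value of $\epsilon$, then use the Cauchy–Schwarz inequality and the concavity of $1-e^{-x}$. ■

### Proof of Theorem 1

Consider the centered design, and let $J$ be the centering projection on $R^n$. Condition on the errors, which take both signs with probability tending to one. The set

$$\Big\{J(\omega\epsilon):\ \omega>0,\ 2\sum\phi(\omega_i)\le r_n\Big\}$$

is then compact, convex and does not contain zero. Let $\mathcal C$ be the cone it generates. We have $l_n\le r_n$ exactly when $\mathcal C$ meets the kernel of $(X_1,\dots,X_n)$ outside the origin. This kernel is a uniformly random subspace of codimension $p$.

For independent standard normal $G_i$, put

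$$\rho_n=n^{-1/2}\sup\Big\{\sum u_iG_i:\ u\in\mathcal C,\ \|u\|\le1\Big\},\qquad \Delta=n\,\mathrm E(\rho_n^2\mid\epsilon_1,\dots,\epsilon_n).$$

By Theorem I of Amelunxen et al. (2014), for $0<\eta<1$ the intersection probability is at least $1-\eta$ if $\Delta\ge p+\sqrt{8n\log(4/\eta)}$. It is at most $\eta$ if $\Delta\le p-\sqrt{8n\log(4/\eta)}$. Since $\rho_n^2\le n^{-1}\sum G_i^2$ is uniformly integrable, it suffices to prove that $\rho_n^2\to\Psi_F(L)$ in probability.

For the lower bound, take $W\in\mathcal W(L)$. Changing the sign of $G$ if necessary, assume the correlation is nonnegative. Replacing $W$ by $(1-s)W+s$ for small $s>0$ makes $2\mathrm E\phi(W)<L$ and changes the correlation arbitrarily little. Now use i.i.d. copies of $(\epsilon,G,W)$ and the law of large numbers.

For the upper bound, fix a realization on which the empirical law of $(\epsilon_i,G_i)$ converges to that of $(\epsilon,G)$ and $n^{-1}\sum G_i^4$ is bounded. Take any weights with $2\sum\phi(\omega_i)\le r_n$. The empirical laws of $(\epsilon_i,G_i,\omega_i)$ are tight on $R^2\times(0,\infty)$, and any subsequential limit $(\epsilon,G,W)$ has $2\mathrm E\phi(W)\le L$.

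Let $m_n,s_n$ be the empirical mean and standard deviation of the $\omega_i\epsilon_i$, and put $t_i=(\omega_i\epsilon_i-m_n)/s_n$. As $W\epsilon$ takes both signs, $1/s_n$ is bounded along the subsequence. By tightness, so is $m_n/s_n$. Along a further subsequence the $t_i$ therefore have joint limit $aW\epsilon+b$, whose second moment is at most one.

Hölder's inequality bounds $n^{-1}\sum|t_iG_i|^{4/3}$, so $n^{-1}\sum t_iG_i\to\mathrm E\{(aW\epsilon+b)G\}$. This is zero if $a=0$. Otherwise $W\in\mathcal W(L)$, and the limit is at most $\Psi_F(L)^{1/2}$. This proves (ii).

For the raw design, use $J=I$ and $m_n=0$, and let $s_n$ be the root mean square. Then $b=0$, and Lemma 1 gives $\limsup\rho_n^2\le1-e^{-L}$. This proves (i). ■

### Proof of Proposition 1

(i) We may replace $W$ by $W(\epsilon,G)=\mathrm E(W|\epsilon,G)$, and then by $\{W(\epsilon,G)+W(-\epsilon,-G)\}/2$. These steps preserve $\mathrm EW\epsilon G$ and increase neither $\mathrm E\phi(W)$ nor $\mathrm{Var}(W\epsilon)$. Now $\mathrm EW\epsilon=0$, and Lemma 1 applies.

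(ii) If the correlation is nonnegative, one minus its square equals $\mathrm E(G-b-aW\epsilon)^2$ for some $a\ge0$ and $b$. This is at least

$$\mathrm P(\epsilon>0)\mathrm E(G-b)_-^2+\mathrm P(\epsilon<0)\mathrm E(G-b)_+^2\ge\min\{\mathrm P(\epsilon>0),\mathrm P(\epsilon<0)\}.$$

(iii) Let $\epsilon=\zeta-1$. By the Cauchy–Schwarz inequality,

$$\mathrm E\log^4(1+\zeta)\le C\,\mathrm E\{\zeta\min(\zeta,1)\}^{1/2}\le C\sqrt\delta.\tag{A2}$$

Take $W=e^{-aG-a^2/2}\min(\epsilon,1)/\epsilon$ with $0<a^2<L$. Then $2\mathrm E\phi(W)\le a^2+2\mathrm E\log(1+\zeta)\le L$ for small $\delta$. Also $\min(\epsilon,1)\to-1$ in $L^2$ as $\delta\to0$, uniformly over the class. The squared correlation thus tends to $a^2/(e^{a^2}-1)$. Let $a\to0$. ■

### Lemmas for a fixed design

In Lemmas 2 and 4, the $\xi_i$ are i.i.d. with mean zero, variance one, third and fourth moments $\gamma,\kappa$, and $\mathrm E\xi_i^8\le M$. Constants depend only on $M$ unless indicated. Let $h\le1$ bound the leverages, and omit the subscript on $D_n,S_n,B_n$. From $h_{ij}^2\le h_ih_j$ and $\sum_jh_{ij}^2=h_i$,

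$$\sum_{i,j}|h_{ij}|^3\le\sum_{i,j}h_{ij}^2\sqrt{h_ih_j}\le D,\qquad\sum_{i,j}h_{ij}^4\le hD.\tag{A3}$$

Let $\bar H=(\bar h_{ij})$ be $H$ with its diagonal set to zero, so that $\|\bar H\|\le1$. Put

$$v=H\xi,\qquad\bar v=\bar H\xi,\qquad z_i=\xi_iv_i=h_i\xi_i^2+\xi_i\bar v_i.$$

Then $\bar v_i$ is independent of $\xi_i$, and $\mathrm E|\bar v_i|^k\le Ch_i^{k/2}$ for $1\le k\le8$.

**Lemma 2.** *Let $f$ be a polynomial of degree at most three, with coefficients bounded in terms of $M$, such that $\mathrm Ef(\xi_1)=0$. Put $t_i=f(\xi_i)\bar v_i^k$ with $k\in\{1,2,3\}$. Then*

$$\mathrm Et_i^2\le Ch_i^k,\qquad|\mathrm Et_it_j|\le Ch_{ij}^2(h_ih_j)^{(k-1)/2}\quad(i\ne j).$$

*Moreover, $|\mathrm E\sum\bar v_i^3|+\mathrm{Var}(\sum\bar v_i^3)\le CD$.*

**Proof.** The first bound follows from independence. Put $y_{ij}=\bar v_i-\bar h_{ij}\xi_j$. Given the other variables, $t_it_j$ is the product of the independent factors $f(\xi_j)(y_{ij}+h_{ij}\xi_j)^k$ and $f(\xi_i)(y_{ji}+h_{ij}\xi_i)^k$. The first has conditional mean of absolute value at most $C|h_{ij}|(|y_{ij}|+|h_{ij}|)^{k-1}$, and likewise for the second. The Cauchy–Schwarz inequality gives the second bound.

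The mean of $\sum\bar v_i^3$ is $\gamma\sum\bar h_{ij}^3$. Setting $\xi_j$ to zero changes the sum by

$$3\xi_j\sum_i\bar h_{ij}y_{ij}^2+3\xi_j^2\sum_i\bar h_{ij}^2y_{ij}+\xi_j^3\sum_i\bar h_{ij}^3.$$

The $y_{ij}$ are independent of $\xi_j$, and $\sum_i\bar h_{ij}(\bar v_i^2-y_{ij}^2)$ has $L^2$ norm at most $Ch_j$. So the change has second moment at most $C\mathrm E(\bar H\bar v^2)_j^2+Ch_j^2$. The Efron–Stein inequality bounds the variance by $C\sum\mathrm E\bar v_i^4+CD\le CD$. ■

For $\tau>0$, let $\mathcal K_\tau=\{u\in V:\max_i|u_i|\le\tau\}$. The next lemma moves a random vector into this set without leaving $V$.

**Lemma 3.** *Let $\chi$ have independent centered coordinates in $[-1,1]$, and let $y=HA\chi$ for a fixed matrix $A$. For $r\ge4$,*

$$\mathrm E\,\mathrm{dist}^2(y,\mathcal K_\tau)\le C_r\|A\|^2\sum_i(\mathrm E|y_i/\tau|^r)^{1/2}.$$

**Proof.** Let $N_i$ be an integer nearest to $y_i/\tau$, and put $\mu_i=\mathrm E|y_i/\tau|^r$. Then $\mathrm P(|N_i|\ge k)\le(2/k)^r\mu_i$ for $k\ge1$. Since $-x\log x\le\min(\sqrt x,1-x)$, the entropy $\mathcal H$ of $(N_1,\dots,N_n)$ is at most $C_r\sum\sqrt{\mu_i}$.

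Some value $(k_1,\dots,k_n)$ has probability at least $e^{-\mathcal H}$. The closed convex set

$$\mathcal A=\{x:|(HAx)_i-\tau k_i|\le\tau/2\text{ for all }i\}$$

therefore has $\mathrm P(\chi\in\mathcal A)\ge e^{-\mathcal H}$. The convex distance inequality of Talagrand (1995) states that

$$\mathrm P(\chi\in\mathcal A)\,\mathrm E\exp\{\mathrm{dist}^2(\chi,\mathcal A)/16\}\le1.$$

Hence the projection $\chi^*$ of $\chi$ onto $\mathcal A$ satisfies $\mathrm E\|\chi-\chi^*\|^2\le16\mathcal H$. Since $\mathrm E\chi^*\in\mathcal A$, the vector $HA(\chi^*-\mathrm E\chi^*)$ lies in $\mathcal K_\tau$. Since $\mathrm E\chi=0$, its mean squared distance from $y$ is at most $16\|A\|^2\mathcal H$. ■

**Lemma 4.** *Suppose $|\xi_i|\le T=h^{-1/3}$ and $0<\theta\le1/4$. Then*

$$\Lambda=2\max_{u\in\mathcal K_{\theta/T}}\sum_i\log(1+\xi_iu_i)$$

*satisfies $\mathrm E\Lambda\ge p+B-(C\theta+C_\theta h^{1/3})D$ and $\mathrm{Var}\,\Lambda\le Cp$.*

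**Proof.** Extend $\log(1+x)$ from $[-\theta,\theta]$ to a $C^2$ function $\ell$ that is quadratic on each remaining half-line. Then $\ell''\ge-(1+4\theta)$, and for all $x$,

$$|\ell(x)-x+x^2/2-x^3/3+x^4/4|\le C_\theta|x|^5,\qquad|\ell'(x)-1+x-x^2|\le C_\theta|x|^3.$$

Write $\Phi(u)=\sum\ell(\xi_iu_i)$. We evaluate $\Phi$ near $v+g$, where $g=g^{(1)}+g^{(2)}$ and

$$g^{(1)}=H\{(1-\xi^2)\bar v\},\qquad g^{(2)}=\gamma HQ,\qquad Q_i=\sum_{j\ne k}h_{ij}h_{ik}\xi_j\xi_k.$$

Moments above the eighth are bounded using $h_i\xi_i^2\le1$.

*Step 1: the value at $v$.* Up to errors $O(\sqrt hD)$, the sums $\sum_i\mathrm Ez_i^k$ for $k=1,2,3,4$ are respectively

$$p,\qquad p+(\kappa-1)D,\qquad3\kappa D+\gamma^2S,\qquad3\kappa D.$$

Also $\mathrm E|z_i|^5\le Ch_i^{5/2}$. Therefore

$$2\mathrm E\Phi(v)=p+(1-\kappa/2)D+\tfrac23\gamma^2S+O_\theta(\sqrt hD).\tag{A4}$$

*Step 2: the correction $g$.* With $t_i=(1-\xi_i^2)\bar v_i$, independence gives

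$$\mathrm Et_i^2=(\kappa-1)(h_i-h_i^2),\qquad\mathrm Et_it_j=\gamma^2h_{ij}^2\quad(i\ne j),$$

$$\mathrm Et_iQ_j=-2\gamma h_{ij}^2(1-h_i),\qquad\mathrm EQ_iQ_j=2h_{ij}^2-2\sum_kh_{ik}^2h_{jk}^2.$$

Multiply by $h_{ij}$ and sum, noting that $0\le\sum_{i,j,k}h_{ij}h_{ik}^2h_{jk}^2\le\sum_{i,k}h_{ik}^4$. This yields

$$\mathrm E\|g\|^2=(\kappa-1)D-\gamma^2S+O(hD).\tag{A5}$$

The terms of $g_j$ that involve $\xi_j$ add up to

$$g_j^\circ=h_j(1-\xi_j^2)\bar v_j+\xi_j\sum_{k\ne j}h_{jk}^2(1-\xi_k^2)+2\gamma\xi_j\sum_{k\ne j}\xi_k\sum_ih_{ij}^2h_{ik}.$$

By (A3), $\sum_j\mathrm E(1+\xi_j^2)(g_j^\circ)^2\le ChD$. As $g_j-g_j^\circ$ is independent of $\xi_j$,

$$\mathrm E\|\xi g\|^2=\mathrm E\|g\|^2+O(\sqrt hD).\tag{A6}$$

Since $H\xi=Hv$, the vector $H\nabla\Phi(v)-g$ is the projection of the vector with coordinates

$$h_i(\xi_i-\xi_i^3+\gamma)+(\xi_i^3-\gamma)\bar v_i^2+(\xi_i^3-\gamma)(v_i^2-\bar v_i^2)+\gamma\sum_kh_{ik}^2(\xi_k^2-1)+O_\theta(|\xi_iz_i^3|).$$

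The first term has independent centered coordinates, and Lemma 2 applies to the second. Their projections have mean squared norm $O(hD)$. The last three terms have mean squared norm $O_\theta(hD)$ before projection. Thus

$$\mathrm E\|H\nabla\Phi(v)-g\|^2\le C_\theta hD.\tag{A7}$$

*Step 3: restoring the constraints.* Let $I$ contain each index independently with probability $1/2$, and put $v^I=H(1_I\xi)$. Then

$$g^{(1)}=4\mathrm E_IH\{v^I1_{I^c}(1-\xi^2)\},\qquad g^{(2)}=4\gamma\mathrm E_IH(v^Iv^{I^c}).$$

By Bernstein's inequality, a sum of independent centered variables, each bounded by $b$ and with total variance at most $b^2$, has $L^r$ norm at most $C_rb$. Since $T|h_{ij}|\le\sqrt{h_i}$, the variables $v_i$ and $v_i^I$ have $L^r$ norms at most $C_r\sqrt{h_i}$.

In both expressions replace the factor $v^I$ by $\tilde v$, where $\tilde v_i=v_i^I1\{|v_i^I|\le1/T\}$. The mean squared change is at most

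$$C\sum_ih_i\mathrm E(v_i^I-\tilde v_i)^2\le C\sum_iT^{12}h_i^8\le Ch^2D.$$

Given $I$ and $(\xi_i)_{i\in I}$, each of the two modified vectors has the form $y=HA\chi$ of Lemma 3, with $\|A\|\le CT$. We take $\chi=1_{I^c}(1-\xi^2)/T^2$ and $\chi=1_{I^c}\xi/T$, respectively. In both cases Bernstein's bound applies to $y_i$ with $b=C\sqrt{h_i}$. The same holds, unconditionally, for $y=v$.

Apply Lemma 3 with $r=48$ and $\tau=\theta/(3T)$. Each summand in its bound is at most $C_\theta(T^2h_i)^{12}\le C_\theta h_i^4$. Averaging over $I$, by convexity, and adding the three vectors, we obtain

$$v+g+e\in\mathcal K_{\theta/T},\qquad\mathrm E\|e\|^2+\mathrm E\|\xi e\|^2\le C_\theta T^4h^2D=C_\theta h^{2/3}D.$$

Taylor's formula now gives

$$\Lambda\ge2\Phi(v)+2\langle H\nabla\Phi(v),g+e\rangle-(1+4\theta)\|\xi(g+e)\|^2.$$

Take expectations and use (A4)–(A7) and the Cauchy–Schwarz inequality. The main terms of (A4) and (A5) add up to $p+B$, which proves the bound on the mean.

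*Step 4: the variance.* Let $\hat u$ attain $\Lambda$. Replacing $\xi_i$ by an independent copy $\xi_i'$ lowers $\Lambda$ by at most $3|\hat u_i(\xi_i-\xi_i')|$. The one-sided Efron–Stein inequality gives

$$\mathrm{Var}\,\Lambda\le9\,\mathrm E(\|\hat u\|^2+\|\xi\hat u\|^2).$$

Since $\Lambda\ge0$ and $\log(1+x)\le x-x^2/4$ for $|x|\le1/4$, we have $\|\xi\hat u\|^2\le4\langle v,\hat u\rangle\le16\|v\|^2+\|\hat u\|^2/4$. Hence $\|\hat u\|^2\le32\|v\|^2+2U$, where

$$U=\sup_{u\in\mathcal K_{\theta/T}}\Big\{\sum_i(1-\xi_i^2)u_i^2-\|u\|^2/4\Big\}.$$

By symmetrization, replacing $1-\xi_i^2$ by $s_i(\xi_i'^2-\xi_i^2)$, with independent random signs $s_i$, does not decrease the expectation. Neither does then replacing $u_i^2$ by $u_i$ in the sum. This is the contraction principle with an additive term (Meir and Zhang, 2003, Lemma 5), which applies because $x^2$ is 1-Lipschitz on $[-1/4,1/4]$. Thus

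$$\mathrm EU\le\mathrm E\|H\{s(\xi'^2-\xi^2)\}\|^2=2(\kappa-1)p.$$

As $\mathrm E\|v\|^2=p$, the variance bound follows. ■

### Proof of Proposition 2

By the arithmetic–geometric mean inequality,

$$l_n\ge2\sum_i\log(1+\epsilon_iu_i)\tag{A8}$$

for every $u\in V$ for which the right side is defined. Equality holds at a maximizer, as is seen by taking $\omega_i=(1+\epsilon_iu_i)^{-1}$. For bounded errors, the result follows from Lemma 4 on choosing first $\theta$ and then $h_0$ small.

Under Conditions 3 and 4, put $h=\max h_i$ and $T_0=h^{-3/10}$. Discard the errors with $|\epsilon_i|>T_0$. The truncated mean is $O(T_0^{-7})$. Discard also the errors of one sign, independently with a probability $O(T_0^{-7})$ chosen so that the retained errors have mean zero. By Condition 4 and (3.1), the discarded set $\mathcal O$ satisfies

$$\mathrm E|\mathcal O|\le Cnh^{2.1}\le CK^2h^{0.1}D.$$

Given $\mathcal O$, the retained errors are i.i.d. After standardization they are bounded by $h^{-1/3}$ for small $h$, their eighth moments are bounded, and their third and fourth moments tend to $\gamma$ and $\kappa$ as $h\to0$.

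Apply (A8) and Lemma 4 to the subspace of $V$ vanishing on $\mathcal O$, with projection $H'$. Since $H-H'$ is a projection of rank at most $|\mathcal O|$, the leverages do not increase. The corresponding quantities satisfy

$$p-p'\le|\mathcal O|,\qquad0\le D-D'\le2h|\mathcal O|,\qquad|S-S'|\le C(|\mathcal O|hD)^{1/2},$$

the last by (A3) and the Cauchy–Schwarz inequality.

For small $\theta$ and $h_0$ we obtain $l_n\ge\Lambda$, with $\mathrm E(\Lambda|\mathcal O)\ge p+B-\eta D/2-C|\mathcal O|$ and $\mathrm{Var}(\Lambda|\mathcal O)\le Cp$. Reduce $h_0$ so that $C\mathrm E|\mathcal O|\le\eta D/2$, and take

$$\Xi_n=\Lambda-\mathrm E(\Lambda|\mathcal O)-C(|\mathcal O|-\mathrm E|\mathcal O|).$$

Its variance is $O(p)$, because $|\mathcal O|$ is binomial and $D\le p$. ■

### Proof of Proposition 3

Put $\xi_i=\epsilon_i/\sigma$ and $h=\max h_i$. The assumptions give $D=o(\sqrt p)$, $hD\to0$ and $h\log p\to0$. Since

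$$\sum_i\mathrm E\{(h_i\xi_i^2)^3+(\xi_i\bar v_i)^6\}\le ChD,$$

we may restrict attention to the event that $h_i\xi_i^2\le1$ and $|z_i|\le1/2$ for all $i$.

We have $\sum z_i=\|v\|^2$, $\sum z_i^4=O_p(D)$, and

$$\sum z_i^2-\|v\|^2=\sum(\xi_i^2-1)\bar v_i^2+2\sum h_i(\xi_i^3-\xi_i-\gamma)\bar v_i+2\gamma\sum h_i\bar v_i+O_p(D),$$

$$\sum z_i^3=\sum(\xi_i^3-\gamma)\bar v_i^3+\gamma\sum\bar v_i^3+O_p(D).$$

By Lemma 2, (A3) and $\|\bar H\|\le1$, every sum on the right has mean and variance $O(D)$. Writing now $\Phi(u)=\sum\log(1+\xi_iu_i)$, we get $2\Phi(v)=\|v\|^2+O_p(D+\sqrt D)$.

The vector $H\nabla\Phi(v)$ is the projection of the vector with coordinates $(1-\xi_i^2)\bar v_i+h_i(\xi_i-\xi_i^3)+O(|\xi_i|z_i^2)$. Lemma 2 for the first term, and direct moment bounds for the others, give $\|H\nabla\Phi(v)\|^2=O_p(D)$.

If $d\in V$ and $\|d\|\le h^{-1/2}$, then $|d_i|\le1$. Using $\log(1+x)\le x-\min(x^2,1)/4$, we find

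$$\Phi(v+d)\le\Phi(v)+\|H\nabla\Phi(v)\|\|d\|-\tfrac19\sum_i\min(\xi_i^2,1)d_i^2.$$

Let $\mu=\mathrm E\min(\xi_1^2,1)$. By the matrix Chernoff inequality (Tropp, 2012), the last sum is at least $\mu\|d\|^2/2$ for all $d\in V$, except with probability at most $pe^{-\mu/(8h)}$.

Since $hD\to0$, with probability tending to one we have $\Phi(v+d)<\Phi(v)$ whenever $\|d\|=h^{-1/2}$. By concavity the maximum over $V$ is attained inside this sphere, and equals $\Phi(v)+O_p(D)$. The equality case of (A8) completes the proof. ■

### Proof of Theorem 2

Suppose $p=o(n^{2/3})$. The diagonal part of $\xi^tH\xi$ is $p+o_p(\sqrt p)$. A quadratic form with zero diagonal in standardized i.i.d. variables of fixed law is asymptotically normal if its operator norm is negligible relative to its Frobenius norm (de Jong, 1987, Theorem 5.2). This applies to $\xi^t\bar H\xi$, whose variance is $2(p-D)$. Since $w_n^2/n^2\sim2p$, Proposition 3 gives (3.2).

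For small $c_0$, Proposition 2 and (3.1) give

$$\frac{l_n-p}{\sqrt p}\ge\frac{p^{3/2}}{4n}+\frac{\Xi_n}{\sqrt p}.$$

The last term is centered and bounded in $L^2$, which proves the final assertion of the theorem.

If (3.2) holds, then, since $w_n^2/n^2=O(p)$, the left side is tight and all its subsequential limits have mean zero. So do those of $\Xi_n/\sqrt p$. Taking joint limits forces $p^{3/2}/n\to0$. ■

For Theorem 3 we need designs on which both the ELR and its fluctuations are small.

**Lemma 5.** *Given $c\in(0,1)$ and $\eta>0$, there is $\delta>0$ with the following property. For $F\in\mathcal F_\delta$ and $p/n\to c$, there are fixed designs of rank $p$ and functions $l_n^*$ of the errors such that $\mathrm P(l_n=l_n^*)\to1$ and, for large $n$,*

$$0\le l_n^*\le\eta n,\qquad\mathrm E(l_n^*-\mathrm El_n^*)^4\le\eta^2n^2.$$

**Proof.** Let $\epsilon_j=\zeta_j-1$ and $k=n-p$, and begin with the centered Gaussian design. Its space $V^\perp$ has the law of the span of the constant vector and the columns of an $n\times(k-1)$ standard Gaussian matrix with rows $\Gamma_j^t$. Thus

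$$l_n=2\inf_{a,b}\sum_j\phi(u_j/\epsilon_j),\qquad u_j=-1+a+\Gamma_j^tb,$$

with $\phi=\infty$ on $(-\infty,0]$. Constants $C$ below depend only on $c$. We will choose $\tau\in(0,1/2)$, then $L\le\eta$, then $\delta$, all small.

Put $l_n^*=\min(l_n,Ln)$. Theorem 1 and Proposition 1(iii) give $\mathrm P(l_n=l_n^*)\to1$. Let $l'\le l_n$ be the infimum with the $n$th term omitted. We estimate $l_n^*-\min(l',Ln)$, which is zero unless $l'<Ln$.

The singular values of an $m_1\times m_2$ standard Gaussian matrix, $m_1\ge m_2$, lie within $\sqrt{m_2}+t$ of $\sqrt{m_1}$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). By a union bound, there is $\alpha=\alpha(c)\in(0,(1-c)/4)$ such that the following hold for the first $n-1$ rows, outside an event of exponentially small probability. Their matrix has norm at most $3\sqrt n$. Every submatrix with at least $(1-\alpha)n$ rows has, after its columns are centered, least singular value at least $\alpha\sqrt n$. For any such set $J$ of rows it follows that

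$$|a|+\|b\|\le C\max_{j\in J}|a+\Gamma_j^tb|.$$

Suppose $l'<Ln$, let $(a,b)$ attain $l'$, and put $J=\{j<n:|u_j+1|\le\tau\}$. An index belongs to $J$ if $\zeta_j\le\tau/3$ and $|u_j/\epsilon_j-1|\le\tau/3$. For small $L$ and $\delta$, each requirement fails for at most $\alpha n/3$ indices, except with exponentially small probability. Hence $|J|\ge(1-\alpha)n$ and $|a|+\|b\|\le C\tau$.

Let $\Pi$ project onto the orthogonal complement of $\{\Gamma_j:j<n,\ j\notin J\}$. It has rank at least $k/2$. Put

$$d=\Pi\Gamma_n/\|\Pi\Gamma_n\|^2,\qquad t=\min(\zeta_n,2)-a-\Gamma_n^tb.$$

Since $(a,b,\Pi)$ depends only on the first $n-1$ observations, Gaussian tail bounds show that, except with probability $o(n^{-4})$,

$$\|\Pi\Gamma_n\|^2\ge k/4,\qquad\max_{j<n}|\Gamma_j^td|\le n^{-1/3},\qquad|t|\le n^{1/4}.$$

In particular, $\sum_{j<n}(\Gamma_j^td)^2\le C$.

Replace $b$ by $b+td$. This makes $u_n=\min(\epsilon_n,1)$, leaves the other coordinates outside $J$ unchanged, and changes those in $J$ by $o(1)$. The first-order change in the sum over $j<n$ vanishes by optimality, and the second derivative of $\phi(u/\epsilon_j)$ is $u^{-2}$. Therefore $l_n-l'\le Ct^2+2\log(1+\zeta_n)$. By (A2),

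$$\|l_n^*-\min(l',Ln)\|_{L^4}\le C(\tau^2+\delta^{1/8})+o(1).$$

The same bound holds on omitting any other index. So each martingale difference of $l_n^*$, with respect to the independent pairs $(\Gamma_j,\epsilon_j)$, has $L^4$ norm at most twice this bound. Burkholder's inequality gives

$$\|l_n^*-\mathrm El_n^*\|_{L^4}\le\{C(\tau^2+\delta^{1/8})+o(1)\}\sqrt n.$$

Centering at the conditional mean given the design at most doubles this norm. By Markov's inequality, there is a design for which the conditional fourth central moment and the conditional probability of $l_n\ne l_n^*$ are both at most three times their averages. Small $\tau$ and $\delta$ give the result. ■

### Proof of Theorem 3

Take $\delta\le1/14$ for which Lemma 5 holds with $\eta=c/2$, and let $\epsilon=\zeta-1$. The Cauchy–Schwarz inequality gives $1\le\delta(1+\mathrm E\zeta^2)$. Hölder's inequality then gives $\kappa\ge\sigma^2/(\mathrm E|\epsilon|)^2\ge(1/\delta-2)/4\ge3$.

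By (2.1), the ELR of a block-diagonal design is the sum of the ELRs of its blocks. Fix an integer $N$. A *small block* of type $j\in\{1,2\}$ has one regressor, equal to $e^{t_j}$ on $j$ leading observations and to 1 on $N$ further observations, where $t_j\ge0$. If the $N$ further errors take both signs, its ELR is

$$2\max_\lambda\Big\{\sum_{i\le j}\log(1+e^{t_j}\lambda\epsilon_i)+\sum_{i>j}\log(1+\lambda\epsilon_i)\Big\}=2jt_j\,1\{\text{the leading errors have one sign}\}+R,\tag{A9}$$

where $|R|$ is bounded by a finite function of the errors that does not depend on $t_j$.

To see this, note that $\lambda$ ranges within a bounded interval. If the leading errors have one sign, the upper bound follows from $1+e^{t_j}\lambda\epsilon_i\le e^{t_j}(1+|\lambda\epsilon_i|)$. The lower bound follows by taking a fixed small $\lambda$ of that sign. If they have opposite signs, $e^{t_j}\lambda$ is also bounded, and the maximum is nonnegative.

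Use one small block of type 1 and $N$ of type 2. Divide the remaining observations and regressors as evenly as possible into $N$ large blocks, with the designs of Lemma 5.

The probability that (A9) applies to all small blocks tends to one as $N\to\infty$. For fixed $N$, the bounds on their remainders have laws independent of $n$, while the sizes of the large blocks diverge. We may therefore let $N=N_n\to\infty$ so slowly that $N^2=o(n)$, the moment bounds of Lemma 5 hold for every large block, and

$$l_n=\sum_{b=1}^Nl_b^*+2t_1+4t_2\sum_{b=1}^NI_b+o_p(\sqrt n)\tag{A10}$$

for any choice of $t_1,t_2\ge0$. Here $l_b^*$ is the statistic of Lemma 5 for large block $b$. The $I_b$ are Bernoulli with parameter $\varrho=\mathrm P(\epsilon_1\epsilon_2>0)\in(0,1)$, and all summands are independent.

The first sum has mean $m_n\le cn/2$ and variance $s_n^2\le cn/2$. Let $D^*$ be the sum of squared leverages over the large blocks. Let $b_n$ be $2p+(\kappa-3)D^*$ or $2p$, according to the conclusion sought. Define $t_2$ and $t_1$ by

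$$16t_2^2N\varrho(1-\varrho)=b_n-s_n^2,\qquad2t_1=p-m_n-4t_2N\varrho.$$

Both can be taken positive for large $n$, because $b_n\ge2p$ and $t_2N=O(\sqrt{nN})=o(n)$.

The main term of (A10) now has mean $p$ and variance $b_n\asymp n$. The fourth central moments of its summands add up to $O(n^2/N)$. Lyapunov's theorem gives $(l_n-p)/\sqrt{b_n}\xrightarrow{\mathcal L}N(0,1)$. Since $0\le D_n-D^*\le N+1$, the first choice of $b_n$ yields (3.2).

Finally, $l_n$ and $H$ depend on the design only through $V$. We may thus arrange that $XX^t=nI_p$, so that $\|x_i\|^2\le n$. After a uniformly random rotation of $R^p$, each $x_i$ has the law of $\|x_i\|\mathbf G/\|\mathbf G\|$, with $\mathbf G$ standard Gaussian. Markov's inequality for fourth moments gives

$$\mathrm P\Big(\|\mathbf G\|^2<p/2\ \text{ or }\ p^{-1}\sum_j|G_j|^q>2\mathrm E|G_1|^q\Big)=O(p^{-2}).$$

A union bound over the $n=O(p)$ design points shows that some rotation makes $\max_ip^{-1}\sum_j|x_{ij}|^q$ bounded. ■

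## References

[1] Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* **3**, 224–294.

[2] Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* **48**, 27–42.

[3] Capitaine, M., Hsu, E. P. and Ledoux, M. (1997). Martingale representation and a simple proof of logarithmic Sobolev inequalities on path spaces. *Electron. Commun. Probab.* **2**, 71–81.

[4] Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

[5] Chen, S. X. (1993). On the accuracy of empirical likelihood confidence regions for linear regression model. *Ann. Inst. Statist. Math.* **45**, 621–637.

[6] Chen, S. X., Peng, L. and Qin, Y.-L. (2009). Effects of data dimension on empirical likelihood. *Biometrika* **96**, 711–722.

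[7] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland, Amsterdam.

[8] de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* **75**, 261–277.

[9] Guo, H., Zou, C. and Wang, Z. (2013). Calibrated empirical likelihood for high-dimensional data in regression model. Manuscript, Nankai University.

[10] He, Y., Meng, B., Zeng, Z. and Xu, G. (2021). On the phase transition of Wilks' phenomenon. *Biometrika* **108**, 741–748.

[11] Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* **37**, 1079–1111.

[12] Liu, Y., Zou, C. and Wang, Z. (2013). Calibration of the empirical likelihood for high-dimensional data. *Ann. Inst. Statist. Math.* **65**, 529–550.

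[13] Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* **4**, 839–860.

[14] Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75**, 237–249.

[15] Owen, A. B. (1991). Empirical likelihood for linear models. *Ann. Statist.* **19**, 1725–1747.

[16] Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16**, 356–366.

[17] Rothvoss, T. (2017). Constructive discrepancy minimization for convex sets. *SIAM J. Comput.* **46**, 224–234.

[18] Shen, X. and Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

[19] Spencer, J. (1985). Six standard deviations suffice. *Trans. Amer. Math. Soc.* **289**, 679–706.

[20] Sur, P., Chen, Y. and Candès, E. J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probab. Theory Related Fields* **175**, 487–558.

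[21] Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* **81**, 73–205.

[22] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.

[23] Tsao, M. (2004). Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. *Ann. Statist.* **32**, 1215–1221.

[24] Wagner, U. and Welzl, E. (2001). A continuous analogue of the upper bound theorem. *Discrete Comput. Geom.* **26**, 205–219.
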